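\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}
\newtheorem{fact}[thm]{Fact}
\newtheorem{hyp}[thm]{Hypothesis}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\intt}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Enc}{\operatorname{Enc}}

\title{Approximating Thresholds of Prox-Boundedness of Full-Domain PLQ Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Moreau envelope of a nonconvex function is identically $-\infty$ until the prox-parameter reaches the threshold of prox-boundedness $\bar r$. For a piecewise linear-quadratic (PLQ) function, Hare and Planiden reduced the calculation of $\bar r$ to one nonconvex problem per piece. In this paper, we determine how far that method can be improved for PLQ functions that are finite on all of $\R^n$ and have $m$ polyhedral pieces, with Hessians $A_i$ of norm at most one. We prove that some piece has threshold within $\varepsilon$ of $\bar r$ and is nearly convexified by $\bar r$: the negative eigenvalues of $A_i+\bar rI$ have total magnitude at most $260\ln m/\varepsilon$, whatever the dimension. An example shows that only the constant can be improved. For rational, explicitly listed pieces, this leads to a method that finds $\bar r$ within $\varepsilon$ by solving $m^{O(1/\varepsilon^2)}$ convex quadratic programs. We then show that no algorithm can replace the power $2$ by a smaller constant, unless 3-SAT on $N$ variables can be solved in time $2^{O(N^{1-\eta})}$ for some $\eta>0$.
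\end{abstract}

\section{Introduction}\label{sec:intro}

Since the work of Moreau \cite{moreau}, a standard way of regularizing a proper, lower semicontinuous function $f$ has been to pass to its \emph{Moreau envelope}
$$e_rf(\bar x):=\inf_x\left\{f(x)+\frac r2\|x-\bar x\|^2\right\}.$$
When $f$ is nonconvex, the parameter $r$ must be chosen with care. The \emph{threshold of prox-boundedness} $\bar r$ (briefly, the \emph{threshold}) is the infimum of those $r\geq0$ for which $e_rf$ is finite somewhere. Above it the envelope is finite everywhere \cite[Theorem 1.25]{rockwets}, and below it no proximal step can be taken.

Hare and Planiden \cite{hp} identified the threshold of every piecewise linear-quadratic (PLQ) function. It is the largest of the thresholds $\bar r_i$ of the pieces, and $\bar r_i$ is obtained by minimizing the quadratic form of the $i$th piece over the unit vectors in the recession cone of that piece. Planiden \cite{planiden} later extended the maximum formula to other piecewise functions and developed calculus rules. Neither work bounds the cost of the calculation.

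Taken one at a time, the pieces are intractable. For a quadratic form on the nonnegative orthant, asking whether $\bar r=0$ is the coNP-complete problem of testing copositivity \cite{murty}. It follows from Bassirian, Fefferman and Marwaha \cite[Section 3]{bfm} that finding this threshold within a certain fixed additive error is also NP-hard, even for Hessians of norm at most one. Related problems have approximation schemes that are exponential in the number of negative eigenvalues \cite{vavasis} or in the dimension \cite{kkw}, but a PLQ function bounds neither of these.

We consider PLQ functions with full domain, such as the six-piece function of \cite[Example 5.4]{hp}. Here the pieces must fit together continuously and fill the space, and this turns out to change the problem. With the $m$ Hessians $A_i$ scaled to have norm at most one, the results are as follows.
\begin{itemize}
\item[a)] For a single full-domain quadratic, $A+\bar rI$ is positive semidefinite \cite[Theorem 3.3]{hp}. We show that a large departure from this costs exponentially many pieces. If the negative eigenvalues of $A_i+\bar rI$ have total magnitude at least $T$ whenever $\bar r_i\geq\bar r-\varepsilon$, then $m\geq e^{\varepsilon T/260}$ (Theorem \ref{thm:pieces}). This is sharp up to the constant (Example \ref{ex:sharp}).
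\item[b)] If the pieces are listed with rational data of length $L$, then $\bar r$ can be found within $\varepsilon$ in time $m^{O(1/\varepsilon^2)}L^{O(1)}$ (Theorem \ref{thm:alg}). We know of no earlier method that is polynomial for fixed $\varepsilon$ and unrestricted dimension.
\item[c)] Time $L^{O(1/\varepsilon^\kappa)}$ is impossible for every $\kappa<2$, provided that 3-SAT needs nearly exponential time (Corollary \ref{cor:main}). This is the only conditional result.
\end{itemize}

Several of the tools are borrowed. Part a) rests on Talagrand's transportation inequality \cite{talagrand} and on projecting a Gaussian vector onto a convex set of large measure, a device used in discrepancy theory by Rothvoss \cite{rothvoss}. In part b), linearizing the concave directions over a grid follows Vavasis \cite{vavasis}. The closest relative of part c) is the lower bound of Knauer, K\"onig and Werner \cite{kkw} for maximizing a norm over a polytope, which concerns the dependence on dimension at high accuracy. As they do, we forbid configurations by linear inequalities. We make these inequalities robust with polynomial encoding and decoding along lines, as in probabilistically checkable proofs \cite{almss,ps}. The further step needed here is to turn a polytope into a full-domain PLQ function with few pieces and small Hessians (Lemma \ref{lem:cutoff}).

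Section \ref{sec:prelim} collects definitions and known facts. Section \ref{sec:full} proves the bound on the number of pieces and derives the algorithm. Section \ref{sec:hard} builds the hard functions and proves the lower bound on running time. Section \ref{sec:examples} gives two examples, and Section \ref{sec:conclusion} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_1$ for the $\ell_1$ norm, and $y_+:=\max\{y,0\}$. For a symmetric matrix $Q$, the matrix $Q_-$ is obtained by replacing each eigenvalue $\lambda$ by $(-\lambda)_+$. Thus $\tr Q_-$ is the total magnitude of the negative eigenvalues of $Q$. The semidefinite order is $\preceq$. Algorithms are deterministic, and time is counted in bit operations.

\subsection{Definitions}

\begin{df}
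A \emph{full-domain PLQ function with $m$ pieces} is a function $f:\R^n\to\R$, together with nonempty closed polyhedra $S_1,\ldots,S_m$ covering $\R^n$, such that $S_i\cap\intt S_j=\emptyset$ for $i\neq j$ and
$$f(x)=\tfrac12x^\top A_ix+b_i^\top x+c_i\quad\mbox{for all }x\in S_i,$$
with $A_i$ symmetric. Such a function is \emph{normalized} if $\|A_i\|\leq1$ for all $i$.
\end{df}

Multiplying $f$ by a positive number multiplies its threshold by that number. So an error of $\varepsilon$ for normalized functions corresponds to an error of $\varepsilon\max_i\|A_i\|$ in general. As input to an algorithm, $f$ is given by the rational data $A_i,b_i,c_i$ and rational inequalities for each $S_i$, of total length $L$. We denote the recession cone of $S_i$ by $R_i$, and the threshold of the restriction of $f$ to $S_i$ by $\bar r_i$.

\begin{hyp}\label{hyp}
There is no $\eta>0$ for which 3-SAT on $N$ variables can be decided in time $2^{O(N^{1-\eta})}$.
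\end{hyp}

This is weaker than the Exponential Time Hypothesis, which we do not assume. It follows from the hypothesis SH that \cite{sh} uses in place of the Exponential Time Hypothesis.

\subsection{Known facts}

\begin{fact}[Theorems 4.4, 4.8 and 4.11 of \cite{hp}]\label{fact:hp}
The number $\bar r_i$ is the least $r\geq0$ such that $d^\top(A_i+rI)d\geq0$ for all $d\in R_i$, and $\bar r=\max_i\bar r_i$.
\end{fact}

The next fact is Talagrand's inequality, applied to the Gaussian measure conditioned on $C$.

\begin{fact}[\cite{talagrand}]\label{fact:tal}
Let $g$ be a standard Gaussian vector in $\R^n$. If $C$ is closed and $\Pr[g\in C]\geq1/m$, then $\E\dist(g,C)^2\leq2\ln m$.
\end{fact}

\begin{fact}[Bivariate testing theorem \cite{ps}]\label{fact:ps}
Let $X$ be a set of $q$ elements of a field $\F$. Let $P_1,P_2:X^2\to\F$ be such that every $P_1(\cdot,y)$ and every $P_2(x,\cdot)$ is a polynomial of degree at most $e$. Suppose that $P_1$ and $P_2$ differ at fewer than $\eta^2q^2$ points, where $\eta>0$ and $q>2\eta q+2e$. Then some polynomial of degree at most $e$ in each variable differs from $P_1$ at fewer than $2\eta^2q^2$ points of $X^2$.
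\end{fact}

We also use the elementary count
\begin{equation}\label{eq:count}
\#\{z\in\Z^k:\|z\|\leq J\}\leq e^{J^2}\Big(\sum_{j\in\Z}e^{-j^2}\Big)^k\leq e^{J^2}2^k.
\end{equation}
These points can be listed, coordinate by coordinate, in polynomial time per point.

\section{Full-Domain PLQ Functions}\label{sec:full}

Throughout this section, $f$ is a normalized full-domain PLQ function with $m$ pieces, and $B_i:=A_i+\bar rI$. By Fact \ref{fact:hp}, $0\leq\bar r\leq1$, so $\|B_i\|\leq2$.

\subsection{A lower bound on the number of pieces}

We first observe that the pieces fit together at infinity.

\begin{lem}\label{lem:phi}
The cones $R_i$ cover $\R^n$. Setting $\Phi(d):=d^\top B_id$ for $d\in R_i$ defines a nonnegative function that is $4$-Lipschitz on the unit ball. If $\bar r>0$, then $\Phi$ vanishes at some unit vector.
\end{lem}
\textbf{Proof:} For $d\neq0$, the ray $\{td:t\geq0\}$ meets some $S_i$ in an unbounded convex set, so $d\in R_i$. Suppose $d\in R_i\cap R_j$, and fix $x_i\in S_i$ and $x_j\in S_j$. On the segment from $x_i+td$ to $x_j+td$, the function $f$ is continuous and piecewise quadratic, with slopes $O(t)$ as $t\to\infty$. Hence $f(x_i+td)-f(x_j+td)=O(t)$, which forces $d^\top A_id=d^\top A_jd$. So $\Phi$ is well defined. Along any segment in the unit ball, it is continuous and piecewise quadratic with slope at most $2\max_i\|B_i\|\leq4$. The other claims follow from Fact \ref{fact:hp}.\qed

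\medskip
Fix a unit vector $u$ with $\Phi(u)=0$ if $\bar r>0$, and let $u=0$ otherwise. The piece that we use need not contain the direction $u$. Instead, its cone has large Gaussian measure around $u$.

\begin{lem}\label{lem:gauss}
Let $0<\delta\leq\frac15$ and $\sigma>0$ satisfy $2\sigma^2\ln m\leq\delta^2$. Then there is an index $i$ with the following properties.
\begin{itemize}
\item[a)] $u^\top B_iu\leq8\delta$ and $\bar r_i\geq\bar r-5\delta$.
\item[b)] For every symmetric $Q$ with $\|Q\|\leq2$, there is a random vector $y\in R_i$ with
$$\E\,y^\top Qy\leq u^\top Qu+5\delta-\frac{\sigma^2}{2}\tr Q_-,\qquad\E\|y\|^2\leq1+\sigma^2\rank Q_-.$$
\item[c)] $\sigma^2\tr(B_i)_-\leq26\delta$.
\end{itemize}
\end{lem}
\textbf{Proof:} Let $g$ be a standard Gaussian vector. As the cones cover $\R^n$, some $i$ has $\Pr[u+\sigma g\in R_i]\geq1/m$. Fact \ref{fact:tal} gives $\E\dist(u+\sigma g,R_i)^2\leq\delta^2$. If $\Pi$ is any orthogonal projection matrix, then $\E[g\mid\Pi g]=\Pi g$. Since $\dist(\cdot,R_i)^2$ is convex, Jensen's inequality yields
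\begin{equation}\label{eq:jensen}
\E\dist(u+\sigma\Pi g,R_i)^2\leq\delta^2.
\end{equation}
\begin{itemize}
\item[a)] Let $u'$ be the point of $R_i$ nearest to $u$. Taking $\Pi=0$ shows that $\|u-u'\|\leq\delta$, and $\|u'\|^2=\|u\|^2-\|u-u'\|^2$ because $R_i$ is a convex cone. By Lemma \ref{lem:phi}, $u'^\top B_iu'=\Phi(u')\leq4\delta$. The form of $B_i$ is also $4$-Lipschitz on the unit ball, so $u^\top B_iu\leq8\delta$. The second claim is trivial if $\bar r=0$. Otherwise,
$$\bar r_i\geq\bar r-\frac{u'^\top B_iu'}{\|u'\|^2}\geq\bar r-\frac{4\delta}{1-\delta^2}\geq\bar r-5\delta.$$
\item[b)] Let $\Pi$ project onto the range of $Q_-$, let $v:=\sigma\Pi g$, and let $y=u+v+z$ be the point of $R_i$ nearest to $u+v$. Then $\|y\|\leq\|u+v\|$, which gives the second inequality. Since $Qv=-Q_-v$,
$$y^\top Qy=u^\top Qu+2u^\top Qv+2u^\top Qz+z^\top Qz-2z^\top Q_-v-v^\top Q_-v.$$
Using $-2z^\top Q_-v\leq2z^\top Q_-z+\frac12v^\top Q_-v$ and $\|Q+2Q_-\|=\|Q\|\leq2$, we obtain
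$$y^\top Qy\leq u^\top Qu+2u^\top Qv+4\|z\|+2\|z\|^2-\tfrac12v^\top Q_-v.$$
Now $\E v=0$, $\E\,v^\top Q_-v=\sigma^2\tr Q_-$, and $\E\|z\|^2\leq\delta^2$ by \eqref{eq:jensen}. As $4\delta+2\delta^2\leq5\delta$, the first inequality follows.
\item[c)] Take $Q=B_i$ in b). Then $y^\top Qy=\Phi(y)\geq0$, so a) gives $0\leq13\delta-\frac{\sigma^2}2\tr(B_i)_-$.\qed
\end{itemize}

\begin{thm}\label{thm:pieces}
Let $f$ be a normalized full-domain PLQ function with $m$ pieces, and let $0<\varepsilon\leq1$. Then some piece satisfies
$$\bar r_i\geq\bar r-\varepsilon\quad\mbox{and}\quad\tr(A_i+\bar rI)_-\leq\frac{260\ln m}{\varepsilon}.$$
Consequently, if $\tr(A_i+\bar rI)_-\geq T$ for every $i$ with $\bar r_i\geq\bar r-\varepsilon$, then $m\geq e^{\varepsilon T/260}$.
\end{thm}
\textbf{Proof:} If $m=1$, then $R_1=\R^n$ and $B_1\succeq0$. Otherwise, apply Lemma \ref{lem:gauss} a) and c) with $\delta=\varepsilon/5$ and $\sigma^2=\delta^2/(2\ln m)$.\qed

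\subsection{Computing the threshold}

To certify that $r<\bar r$, we need a vector $x\in R_i$ with $x^\top(A_i+rI)x<0$. Theorem \ref{thm:pieces} alone does not make this search small, since lowering $\bar r$ to $r$ may create many slightly negative eigenvalues. A second use of Lemma \ref{lem:gauss} will show that all but $O(\ln m/\varepsilon^2)$ of them can be replaced by zero. We begin with a routine way of staying in rational arithmetic.

\begin{lem}\label{lem:jacobi}
Given a rational symmetric $A$ with $\|A\|\leq1$ and a rational $\delta\in(0,1)$, one can compute in polynomial time a rational orthogonal $U$ and rationals $\lambda_1\leq\cdots\leq\lambda_n$ with $A\preceq U^\top\diag(\lambda)U\preceq A+\delta I$.
\end{lem}
\textbf{Proof:} We use Jacobi's method. While the off-diagonal part has Frobenius norm $\omega>\delta/2$, it has an entry $a$ with $|a|\geq\omega/n$. Some plane rotation annihilates this entry. A nearby rational rotation, with $O(\log(n/\delta))$ bits, reduces it to at most $|a|/2$ and so lowers $\omega^2$ by at least $\omega^2/n^2$. After $O(n^2\log(n/\delta))$ rotations we have $\omega\leq\delta/2$. Add $\delta/2$ to the diagonal entries and sort them.\qed

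\begin{thm}\label{thm:alg}
Given a normalized full-domain PLQ function with $m\geq2$ pieces and rational data of length $L$, and $\varepsilon\in(0,1]$, one can compute a number in $[\bar r-\varepsilon,\bar r]$ by solving $m^{O(1/\varepsilon^2)}$ convex quadratic programs. The total time is $m^{O(1/\varepsilon^2)}L^{O(1)}$.
\end{thm}
\textbf{Proof:} Set
$$\delta:=\frac1{\lceil19/\varepsilon\rceil},\qquad k:=\frac{4\lceil\log_2m\rceil}{\delta^2},\qquad J:=\lceil\sqrt{32k}\,\rceil.$$
Let $\mathcal G$ consist of the vectors in $J^{-1}\Z^{\min\{k,n\}}$ of norm at most one. By \eqref{eq:count}, it has $2^{O(k)}=m^{O(1/\varepsilon^2)}$ elements.

For each $i$, apply Lemma \ref{lem:jacobi} to $A_i$. For each $r\in\{0,\delta,\ldots,1-\delta\}$, define
$$\mu_j:=\begin{cases}\lambda_j+r,&j\leq k,\\(\lambda_j+r)_+,&j>k,\end{cases}\qquad Q:=U^\top\diag(\mu)U.$$
For each $a\in\mathcal G$, define
$$\chi_a(x):=x^\top Qx+\sum_{j:\,\mu_j<0}|\mu_j|\big((Ux)_j-a_j\big)^2.$$
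The negative squares cancel, so $\chi_a$ is convex, and whether $\inf_{R_i}\chi_a<0$ can be decided in polynomial time \cite{ktk}. Call $r$ \emph{certified} if this infimum is negative for some $i$ and $a$. The algorithm returns the largest certified $r$, or $0$ if there is none. Its running time is as stated.

Since $\chi_a(x)\geq x^\top Qx\geq x^\top(A_i+rI)x$, every certified $r$ is less than $\bar r$. So the output lies in $[0,\bar r]$, and we are done if $\bar r\leq19\delta$. Otherwise, choose a grid value $r$ with $s:=\bar r-r\in[18\delta,19\delta]$. It suffices to show that $r$ is certified.

Take $i$ from Lemma \ref{lem:gauss} with $\sigma^2=2/k$, and let $Q$ correspond to $i$ and $r$. Its eigenvalues lie in $[-1,2]$, and $\rank Q_-\leq k$. Put $\nu:=(-\lambda_{k+1}-r)_+$ if $k<n$, and $\nu:=0$ otherwise. As the $\lambda_j$ are increasing,
$$Q\preceq B_i+(\delta-s+\nu)I\quad\mbox{and}\quad\tr Q_-\geq k\nu.$$
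Lemma \ref{lem:gauss} a) and b) now give a random $y\in R_i$ with $\E\|y\|^2\leq3$ and
$$\E\,y^\top Qy\leq(9\delta-s+\nu)+5\delta-\nu\leq-4\delta.$$
Hence $\E[y^\top Qy+\delta\|y\|^2]<0$, and there is a unit vector $d\in R_i$ with $d^\top Qd<-\delta$.

On the other hand, $Q\succeq B_i-sI$ and $Q$ has at most $k$ negative eigenvalues. Monotonicity of eigenvalues and Lemma \ref{lem:gauss} c) give
$$\tr Q_-\leq\tr(B_i)_-+sk\leq13\delta k+19\delta k\leq\delta J^2.$$
Round the first $\min\{k,n\}$ coordinates of $Ud$ toward zero, to multiples of $1/J$. The result is a point $a\in\mathcal G$ with $\chi_a(d)\leq d^\top Qd+J^{-2}\tr Q_-<0$. Therefore, $r$ is certified.\qed

\section{Hard PLQ Functions}\label{sec:hard}

In this section, $\gamma:=2^{-12}$, $q\geq64$ is a power of $4$, $D\geq q$ is an integer, and $n:=qD$. We split $x\in\R^n$ into consecutive \emph{rows} $x^1,\ldots,x^q\in\R^D$. Constants in $O(\cdot)$ do not depend on $q$ or $D$. Note that $n^{O(1)}\leq2^{O(D)}$.

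\subsection{From polytopes to PLQ functions}

\begin{df}\label{df:adm}
A finite list of inequalities $w^\top x\leq\omega$ is \emph{admissible} if its data are integers with $\|w\|\leq3\sqrt D$ and $|\omega|\leq3D$, and it includes the inequalities
\begin{itemize}
\item[\rm(I)] $w^\top x\leq\|w\|_1$, for all integer $w$ that are supported on one row and have $\|w\|\leq2\sqrt D$.
\end{itemize}
For such a list, let $p(x):=\max(w^\top x-\omega)$ be the largest violation, and put
$$K:=\{x:p(x)=0\},\qquad K':=\{x:p(x)\leq\gamma D\}.$$
\end{df}

By \eqref{eq:count}, there are $2^{O(D)}$ inequalities of type (I). They include $w=0$, so $p\geq0$ and $K$ is the feasible set.

\begin{lem}\label{lem:cube}
If $x\in K'$, then each row $x^a$ is within distance $\gamma\sqrt D$ of $[-1,1]^D$. In particular, $\|x^a\|\leq(1+\gamma)\sqrt D\leq\sqrt{2D}$.
\end{lem}
\textbf{Proof:} Let $x'$ be the point of the cube nearest to $x^a$, and suppose $z:=x^a-x'\neq0$. Round $2\sqrt D\,z/\|z\|$ toward zero to an integer vector $w$. Wherever $w_j\neq0$, the number $x'_j$ is the sign of $w_j$, so $w^\top x'=\|w\|_1$. Hence
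$$\gamma D\geq w^\top x^a-\|w\|_1=w^\top z\geq2\sqrt D\|z\|-\|z\|_1\geq\sqrt D\|z\|,$$
as required.\qed

\medskip
We want a function that equals $\|x\|^2$ on $K$ and vanishes outside $K'$. Switching off all $n$ squares at once would create a number of pieces exponential in $n$. We switch them off one after another, so that only one row has to be subdivided at any point.

\begin{lem}\label{lem:cutoff}
For an admissible list of $M$ inequalities, there is a continuous $h:\R^n\to\R$ with the following properties.
\begin{itemize}
\item[a)] $0\leq h(x)\leq\|x\|^2$ everywhere, $h(x)=\|x\|^2$ on $K$, and $h=0$ outside $K'$.
\item[b)] $\R^n$ is partitioned into at most $M2^{O(D)}$ \emph{cells}, each defined by strict and weak linear inequalities, and each contained in $K'$ or disjoint from it. On a cell in $K'$,
\begin{equation}\label{eq:cell}
h(x)=\sum_{l<j}x_l^2+\ell_1(x)+\ell_2(x)^2\leq\sum_{l\leq j}x_l^2
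\end{equation}
for some index $j$ and affine functions $\ell_1,\ell_2$.
\item[c)] Written as $x^\top Wx+g^\top x+c$, the polynomial in \eqref{eq:cell} has $\|W\|=O(1)$, $\|g\|=O(\sqrt{qn})$ and $|c|=O(n\sqrt q)$.
\end{itemize}
The cells and polynomials are rational, and can be listed in time $M^{O(1)}2^{O(D)}$.
\end{lem}
\textbf{Proof:} For $z,y\in\R$, define
\begin{align*}
\varphi(z)&:=z^2+1-\dist(z,\Z)^2,\qquad\zeta(z):=\dist(z,n^{-1}\Z),\\
\psi(z,y)&:=\min\{z^2-\zeta(z)^2,\,y_+\}+\big(\min\{\zeta(z),\,y_+/n\}\big)^2.
\end{align*}
For $k\in\Z$, the function $\varphi$ is affine on $[k-\frac12,k+\frac12]$ with slope $2k$. Both $\zeta(z)$ and $z^2-\zeta(z)^2$ are affine between consecutive multiples of $\frac1{2n}$. Since $\varphi(z)\geq z^2+\frac34$ and $\zeta(z)\leq\min\{|z|,\frac1{2n}\}$, we have $0\leq\psi(z,y)\leq z^2$ and
\begin{equation}\label{eq:psi}
\psi(z,y)=0\ \mbox{ if }y\leq0,\qquad\psi(z,y)=z^2\ \mbox{ if }y\geq\varphi(z).
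\end{equation}
For a coordinate $j$ in row $a$, put
$$\tau_j(x):=3D(a-1)+\sum_{l<j,\ l\text{ in row }a}\varphi(x_l),$$
and put $\tau_{n+1}:=3n$. Finally, define
$$s(x):=3n-\frac{3q}{\gamma}\,p(x),\qquad h(x):=\sum_{j=1}^n\psi\big(x_j,\,s(x)-\tau_j(x)\big).$$
This function is continuous. On $K'$ we have $0\leq s\leq3n$, and by Lemma \ref{lem:cube} the values $\varphi(x_l)$ in any row sum to at most $3D$. Therefore,
\begin{equation}\label{eq:tau}
\tau_1=0\quad\mbox{and}\quad\tau_j(x)+\varphi(x_j)\leq\tau_{j+1}(x)\quad\mbox{for all }j\leq n,\ x\in K'.
\end{equation}
\begin{itemize}
\item[a)] The bounds on $h$ follow from those on $\psi$. On $K$ we have $s=3n$, so $h(x)=\|x\|^2$ by \eqref{eq:psi} and \eqref{eq:tau}. Outside $K'$ we have $s<0\leq\tau_j$, so $h=0$.
\item[b)] Classify all points by the first inequality that attains $p(x)$, and by whether $p(x)\leq\gamma D$. On each class, $s$ is affine. Classify the points of $K'$ further by
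\begin{itemize}
\item[i)] the index $j$ with $\tau_j\leq s<\tau_{j+1}$, where the last inequality is weak if $j=n$;
\item[ii)] the vector $\bar z\in\Z^D$ with $x^a\in\bar z+[-\frac12,\frac12)^D$, where $a$ is the row of $j$;
\item[iii)] the integer $\lfloor2nx_j\rfloor$;
\item[iv)] the first argument attaining each of the two minima in $\psi(x_j,s-\tau_j)$.
\end{itemize}
Both $\tau_j$ and $\tau_{j+1}$ depend only on row $a$, so they are affine on the box in ii). Thus each resulting cell is defined by linear inequalities. Lemma \ref{lem:cube} gives $\|\bar z\|\leq2\sqrt D$, so by \eqref{eq:count} there are at most $M\cdot n\cdot2^{O(D)}\cdot2n\cdot4$ cells in $K'$. By \eqref{eq:psi} and \eqref{eq:tau}, the $l$th term of $h$ is $x_l^2$ for $l<j$ and $0$ for $l>j$. The two minima in the $j$th term are affine functions $\ell_1,\ell_2$ on the cell. This proves \eqref{eq:cell}.
\item[c)] On a cell in $K'$, the affine expression for $s-\tau_j$ has gradient of norm at most $9q\sqrt D/\gamma+4\sqrt D=O(\sqrt{qn})$. The slope of $x_j^2-\zeta(x_j)^2$ is $O(\sqrt D)$ in absolute value, and that of $\zeta(x_j)$ is $\pm1$. Hence $\|\nabla\ell_1\|=O(\sqrt{qn})$ and $\|\nabla\ell_2\|=O(1)$. At any point $x$ of the cell, $\|x\|\leq\sqrt{2n}$, $|\ell_1(x)|\leq2n$ and $|\ell_2(x)|\leq1$. So $|\ell_1(0)|=O(n\sqrt q)$ and $|\ell_2(0)|=O(\sqrt n)$. Expanding \eqref{eq:cell} gives the claim.
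\end{itemize}
All choices in b) can be enumerated in the stated time, and empty cells are discarded by linear programming.\qed

\medskip
The function $h$ is bounded, so its threshold is zero. To make it visible at infinity, we homogenize. Let $\rho:=\lceil\sqrt n\,\rceil$. For $\alpha\in\{\frac12,1-\gamma\}$ and $(t,x)\in\R\times\R^n$, define
$$F_\alpha(t,x):=\frac{t^2}{\rho^2}\cdot\begin{cases}\alpha n-h(\rho x/t),&t>0,\\\alpha n,&t\leq0.\end{cases}$$

\begin{cor}\label{cor:homog}
There is an absolute integer constant $C$ such that, with $\theta:=1/(C\sqrt q)$, the function $\theta F_\alpha$ is a normalized full-domain PLQ function. It has at most $M2^{O(D)}$ pieces, each a quadratic form on a polyhedral cone, and it can be computed in time $M^{O(1)}2^{O(D)}$.
\end{cor}
\textbf{Proof:} Since $0\leq h\leq2n$, the function $F_\alpha$ is continuous across $t=0$. The half-space $\{t\leq0\}$ and the sets $\{(t,x):t>0,\ \rho x/t\in Z\}$, for $Z$ a nonempty cell, are convex and partition $\R^{n+1}$. Their closures are polyhedral cones, obtained by making strict inequalities weak. A convex set has the same interior as its closure, so no closure meets the interior of another. Over a cell in $K'$,
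$$\frac{t^2}{\rho^2}\,h(\rho x/t)=x^\top Wx+\frac t\rho\,g^\top x+\frac{c}{\rho^2}\,t^2.$$
By Lemma \ref{lem:cutoff} c), this form has Hessian of norm $O(\sqrt q)$. The term $\alpha nt^2/\rho^2$ adds at most $2$ to the norm. The formulas extend to the closures by continuity.\qed

\subsection{From constraint systems to polytopes}

Let $\beta$ be a positive multiple of $\log_2q$, so that the field $\F:=\F_{2^\beta}$ contains $\F_q$. Fix $H\subset\F_q$ with $q/8$ elements.

\begin{df}
A \emph{$(q,\beta)$-system} is a set of \emph{forbidden patterns} $(\xi_i,\pi_i)_{i=1}^3$, where $\xi_i\in H^2$ and $\pi_i\in\F$. An assignment $P:H^2\to\F$ \emph{matches} a pattern if $P(\xi_i)=\pi_i$ for $i=1,2,3$. The system is \emph{satisfiable} if some assignment matches none of its patterns.
\end{df}

Set $b:=8\beta$ and $D:=qb$, so that $n=q^2b$.

\begin{lem}\label{lem:poly}
From a $(q,\beta)$-system one can compute, in time $2^{O(D)}$, an admissible list with the following properties.
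\begin{itemize}
\item[a)] If the system is satisfiable, then $K$ contains a point of $\{-1,1\}^n$.
\item[b)] Otherwise, $\|x\|^2<(1-\gamma)n$ for all $x\in K'$.
\end{itemize}
\end{lem}
\textbf{Proof:} By Hoeffding's inequality, a Hamming ball of radius $b/4$ occupies at most a fraction $e^{-b/8}<2^{-\beta}$ of $\{-1,1\}^b$. A greedy choice therefore gives a map $\Enc:\F\to\{-1,1\}^b$ whose values differ pairwise in at least $b/4$ coordinates. This map and the field $\F$ can be constructed in time $2^{O(\beta)}$.

Give each point of the plane $\F_q^2$ a block of $b$ coordinates of $\R^n$, in such a way that the rows correspond to the horizontal lines. For $P:\F_q^2\to\F$, let $\Enc(P)\in\{-1,1\}^n$ have block $\Enc(P(\xi))$ at $\xi$. For a line $\Lambda$, let $x_\Lambda$ denote $x$ with all blocks off $\Lambda$ set to zero. Let $V_e(\Lambda)$ be the set of vectors $\Enc(P)_\Lambda$ for which $P$, along an affine parametrization of $\Lambda$, is a polynomial over $\F$ of degree at most $e$. The list consists of (I) and the following inequalities.
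\begin{itemize}
\item[(II)] For each horizontal or vertical line $\Lambda$, and each $w$ with entries $\pm1$ on $\Lambda$ and $0$ elsewhere,
$$w^\top x\leq\max\{w^\top v:v\in V_{q/8}(\Lambda)\}.$$
\item[(III)] For each forbidden pattern, all lines $\Lambda_i\ni\xi_i$, and all $v_i\in V_{q/4}(\Lambda_i)$ having block $\Enc(\pi_i)$ at $\xi_i$,
$$(v_1+v_2+v_3)^\top x\leq21D/8.$$
\end{itemize}
This list is admissible. There are at most $(q^22^\beta)^3$ patterns, $q+1$ lines through each point, and $2^D$ sign vectors on each line, so the list can be written in time $2^{O(D)}$.

\medskip
a) Interpolate a satisfying assignment by a polynomial $P$ of degree less than $q/8$ in each variable, and let $x:=\Enc(P)$. Then (I) holds, and so does (II), since $x_\Lambda\in V_{q/8}(\Lambda)$ for the lines concerned. In an inequality of type (III), some $i$ has $P(\xi_i)\neq\pi_i$. Then $x_{\Lambda_i}$ and $v_i$ encode distinct polynomials of degree at most $q/4$, so they differ in at least $\frac{3q}4\cdot\frac b4=\frac{3D}{16}$ coordinates. Hence $v_i^\top x\leq5D/8$. The other two terms are at most $D$ each, so $x\in K$.

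\medskip
b) Suppose that $x\in K'$ and $\|x\|^2\geq(1-\gamma)n$. We find a satisfying assignment. Let $x'$ be the point of $[-1,1]^n$ nearest to $x$, and let $y\in\{-1,1\}^n$ satisfy $y_jx_j\geq0$ for all $j$. By Lemma \ref{lem:cube}, $\|x-x'\|\leq\gamma\sqrt n$. So $\|x'\|\geq(1-2\gamma)\sqrt n$ and $\|x'\|_1\geq\|x'\|^2\geq(1-4\gamma)n$. It follows that
$$\|x-y\|_1\leq\|x-x'\|_1+n-\|x'\|_1\leq5\gamma n.$$
For a horizontal or vertical line $\Lambda$, the inequality (II) with $w=y_\Lambda$ is violated by at most $\gamma D$. So some $v\in V_{q/8}(\Lambda)$ satisfies
$$\|y_\Lambda-v\|_1=D-y_\Lambda^\top v\leq D-y_\Lambda^\top x+\gamma D\leq\|(x-y)_\Lambda\|_1+\gamma D.$$
Collecting these vectors over the horizontal lines, and then over the vertical lines, gives functions $P_1,P_2:\F_q^2\to\F$ with
$$\|y-\Enc(P_1)\|_1\leq6\gamma n,\qquad\|y-\Enc(P_2)\|_1\leq6\gamma n.$$
Each point where $P_1\neq P_2$ contributes at least $b/2$ to $\|\Enc(P_1)-\Enc(P_2)\|_1$, so there are at most $24\gamma q^2$ such points. Apply Fact \ref{fact:ps} with $e=q/8$ and $\eta=5\sqrt\gamma=5/64$. It gives a polynomial $P$, of degree at most $q/8$ in each variable, that differs from $P_1$ at fewer than $50\gamma q^2$ points. Therefore,
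\begin{equation}\label{eq:close}
\|x-\Enc(P)\|_1\leq(5+6+100)\gamma n=111\gamma n.
\end{equation}

Suppose that the restriction of $P$ to $H^2$ matches a forbidden pattern. The $q+1$ lines through $\xi_i$ partition the rest of the plane. So for one of them, $\Lambda_i$, the blocks of $\Lambda_i\setminus\{\xi_i\}$ contribute at most $111\gamma D$ to the left side of \eqref{eq:close}. By Lemma \ref{lem:cube}, the block at $\xi_i$ contributes at most $2b+\gamma D$. The vectors $v_i:=\Enc(P)_{\Lambda_i}\in V_{q/4}(\Lambda_i)$ thus satisfy $v_i^\top x\geq(1-112\gamma-2/q)D$. They define an inequality of type (III) that $x$ violates by at least
$$\left(\frac38-336\gamma-\frac6q\right)D>\gamma D.$$
This contradicts $x\in K'$. Hence, the system is satisfiable.\qed

\subsection{The lower bound on running time}

\begin{thm}\label{thm:reduction}
There is an absolute rational constant $c_0>0$ with the following property. From a $(q,\beta)$-system one can compute, in time $2^{O(\beta q)}$, a normalized full-domain PLQ function $f$ such that
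\begin{itemize}
\item[a)] if the system is satisfiable, then $\bar r\geq c_0/\sqrt q$;
\item[b)] otherwise, $f\geq0$, and hence $\bar r=0$.
\end{itemize}
\end{thm}
\textbf{Proof:} Apply Corollary \ref{cor:homog} to the list of Lemma \ref{lem:poly}, and let $f:=\theta F_{1-\gamma}$. The time is $2^{O(D)}=2^{O(\beta q)}$.
\begin{itemize}
\item[a)] Take $z\in K\cap\{-1,1\}^n$ and $d:=(\rho,z)$. Then $f(d)=-\theta\gamma n$ and $\|d\|^2\leq3n$. Each piece is a quadratic form on a cone, so Fact \ref{fact:hp} gives $\bar r\geq-2f(d)/\|d\|^2\geq2\gamma\theta/3$. Thus $c_0=2\gamma/(3C)$ works.
\item[b)] By Lemmas \ref{lem:cutoff} a) and \ref{lem:poly} b), $h\leq(1-\gamma)n$ everywhere. Hence $f\geq0$.\qed
\end{itemize}

\begin{cor}\label{cor:main}
Assume Hypothesis \ref{hyp}, and fix $0\leq\kappa<2$ and $\nu\geq2$. Then no algorithm, given $\varepsilon\in(0,1]$ and a normalized full-domain PLQ function of length $L$, finds its threshold within $\varepsilon$ in time
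$$2^{O(1/\varepsilon^{\nu})}\,L^{O(1/\varepsilon^{\kappa})}.$$
\end{cor}
\textbf{Proof:} Consider a 3-SAT formula on $N$ variables, with $N$ large. Let $q$ be a power of $4$ with $q=\Theta(N^{1/(2\nu)})$, and let $\beta$ be the least multiple of $\log_2q$ with $\beta(q/8)^2\geq N$. Since $q=O(N^{1/4})$, we have $\beta q=O(N/q)$.

Identify $\F$ with $\{0,1\}^\beta$, and store the $N$ variables among the bits of an assignment $H^2\to\F$. Each clause reads at most three values of the assignment. Forbid all triples of values that falsify it, repeating a position if necessary. The resulting $(q,\beta)$-system is satisfiable exactly when the formula is.

Theorem \ref{thm:reduction} produces a function with $L\leq2^{O(N/q)}$, in time $2^{O(N/q)}$. Knowing its threshold within $\varepsilon:=c_0/(3\sqrt q)$ decides the formula. With the supposed algorithm, the logarithm of the total time is
$$O\big(q^{\nu/2}+Nq^{\kappa/2-1}\big)=O\big(N^{1/4}+N^{1-(2-\kappa)/(4\nu)}\big).$$
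This contradicts Hypothesis \ref{hyp}.\qed

\section{Examples}\label{sec:examples}

The first example shows that Theorem \ref{thm:pieces} fails without the assumption of full domain, even if the domain has interior.

\begin{ex}
Let $A:=\diag(1,-1,\ldots,-1)$. Define $f(x):=\frac12x^\top Ax$ on the cone $\{x:|x_j|\leq x_1/n\mbox{ for }j\geq2\}$, and $f(x):=+\infty$ elsewhere. Then $m=1$, but $\tr(A+\bar rI)_-=n-1$.
\end{ex}
\textbf{Details:} On the cone, $\sum_{j\geq2}x_j^2\leq x_1^2$. So $f\geq0$ and $\bar r=0$.\qed

\medskip
The second example shows, without any complexity assumption, that the exponent in Theorem \ref{thm:pieces} has the right order in both $\varepsilon$ and $T$. In particular, no bound of the form $O(\ln m)$ holds if we insist on a piece with $\bar r_i=\bar r$.

\begin{ex}\label{ex:sharp}
Let $\varepsilon>0$ be sufficiently small, and let $T$ be sufficiently large in terms of $\varepsilon$. Then there is a normalized full-domain PLQ function with $e^{O(\varepsilon T)}$ pieces such that $\tr(A_i+\bar rI)_-\geq T$ whenever $\bar r_i\geq\bar r-\varepsilon$. The implied constant is absolute.
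\end{ex}
\textbf{Details:} Choose a power $q$ of $4$ such that $\theta=1/(C\sqrt q)$ satisfies $4\varepsilon\leq\theta<8\varepsilon$. Let $D$ be the least perfect square with $\theta(qD/4-1)\geq T$. For large $T$, we have $D\geq q$ and $D=O(T/(\theta q))=O(\varepsilon T)$. Take the list consisting of the inequalities (I) alone, and let $f:=\theta F_{1/2}$. By Corollary \ref{cor:homog}, $f$ is normalized and has $2^{O(D)}=e^{O(\varepsilon T)}$ pieces.

We have $f\geq0$ where $t\leq0$. Since $\rho^2=n$, for $t>0$ and $z:=\rho x/t$,
$$\frac{-2f(t,x)}{\|(t,x)\|^2}=\theta\,\frac{2h(z)-n}{n+\|z\|^2}.$$
This is at most $\theta$, because $h(z)\leq\min\{\|z\|^2,2n\}$. It equals $\theta/2$ at $z=(1,\ldots,1)\in K$. So $\theta/2\leq\bar r\leq\theta$.

Suppose that $\bar r_i\geq\bar r-\varepsilon$. Then $\bar r_i>0$, so $f$ is negative somewhere on the $i$th piece. By continuity, this piece lies over a cell in $K'$ that contains a point with $h>n/2$. If the index $j$ of that cell is in row $a$, then \eqref{eq:cell} and Lemma \ref{lem:cube} give $n/2<2Da$. Hence $a>q/4$ and $j>n/4$. Consider the subspace
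$$\{(0,x):x_l=0\mbox{ for }l>n/4,\ \nabla\ell_2^\top x=0\},$$
whose dimension is at least $n/4-1$. By \eqref{eq:cell}, every $d$ in it satisfies $d^\top A_id=-2\theta\|d\|^2$. By the Courant--Fischer theorem, at least $n/4-1$ eigenvalues of $A_i+\bar rI$ are at most $-\theta$. Therefore, $\tr(A_i+\bar rI)_-\geq\theta(n/4-1)\geq T$.\qed

\section{Conclusion}\label{sec:conclusion}

For normalized full-domain PLQ functions, the nonconvex subproblems of \cite{hp} can be replaced, at the cost of an error $\varepsilon$, by $m^{O(1/\varepsilon^2)}$ convex ones. The eigenvalue bound behind this is sharp up to a constant, and under Hypothesis \ref{hyp} the power of $1/\varepsilon$ in the exponent cannot be lowered. Some questions remain.
\begin{itemize}
\item[i)] Corollary \ref{cor:main} does not exclude a saving in the exponent that is smaller than every power of $1/\varepsilon$. Is such a saving possible?
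\item[ii)] The functions of Theorem \ref{thm:reduction} have length exponential in a power of $1/\varepsilon$. Does the same lower bound hold when $L$ is polynomial in $1/\varepsilon$?
\item[iii)] The domain of $e_{\bar r}f$ is determined by the pieces with $\bar r_i=\bar r$, which by Example \ref{ex:sharp} need not be nearly convexified by $\bar r$. Does full domain make it any easier to decide whether $e_{\bar r}f$ is finite at a given point?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{almss}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy.
Proof verification and the hardness of approximation problems.
{\em J. ACM}, 45(3):501--555, 1998.

\bibitem{bfm}
R.~Bassirian, B.~Fefferman, and K.~Marwaha.
Quantum Merlin-Arthur and proofs without relative phase.
arXiv:2306.13247, 2023.

\bibitem{hp}
W.~Hare and C.~Planiden.
Thresholds of prox-boundedness of PLQ functions.
{\em J. Convex Anal.}, 23(3), 2016. arXiv:1611.00996.

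\bibitem{kkw}
C.~Knauer, S.~K\"onig, and D.~Werner.
Fixed parameter complexity and approximability of norm maximization.
arXiv:1307.6414, 2013.

\bibitem{ktk}
M.~Kozlov, S.~Tarasov, and L.~Khachiyan.
The polynomial solvability of convex quadratic programming.
{\em USSR Comput. Math. Math. Phys.}, 20(5):223--228, 1980.

\bibitem{sh}
MIT Hardness Group, J.~Brunner, E.~Demaine, F.~Frei, T.~Gomez, M.~Hecher, J.~Li, and J.~Lynch.
ETH is dead, long live SH.
arXiv:2611.02650, 2026.

\bibitem{moreau}
J.-J. Moreau.
Proximit\'e et dualit\'e dans un espace hilbertien.
{\em Bull. Soc. Math. France}, 93:273--299, 1965.

\bibitem{murty}
K.~Murty and S.~Kabadi.
Some NP-complete problems in quadratic and nonlinear programming.
{\em Math. Program.}, 39(2):117--129, 1987.

\bibitem{planiden}
C.~Planiden.
Conditions for the existence, identification and calculus rules of the threshold of prox-boundedness.
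arXiv:1909.04796, 2019.

\bibitem{ps}
A.~Polishchuk and D.~Spielman.
Nearly-linear size holographic proofs.
In {\em Proc. 26th ACM Symposium on Theory of Computing}, pages 194--203, 1994.

\bibitem{rockwets}
R.~Rockafellar and R.~Wets.
{\em Variational Analysis}.
Springer-Verlag, Berlin, 1998.

\bibitem{rothvoss}
T.~Rothvoss.
Constructive discrepancy minimization for convex sets.
{\em SIAM J. Comput.}, 46(1):224--234, 2017.

\bibitem{talagrand}
M.~Talagrand.
Transportation cost for Gaussian and other product measures.
{\em Geom. Funct. Anal.}, 6(3):587--600, 1996.

\bibitem{vavasis}
S.~Vavasis.
Approximation algorithms for indefinite quadratic programming.
{\em Math. Program.}, 57:279--311, 1992.

\end{thebibliography}
\end{document}
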